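# Slow mixing from the empty model for an exponentially weighted aggregation estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponentially weighted aggregates of least squares fits are computed by running a Metropolis-Hastings chain on subsets of the $p$ predictors. Pollard and Yang (2019) proved rapid mixing for a chain anchored at a thresholded lasso estimate, and remarked that their argument fails if the estimate is replaced by the empty model.

We show that the chain itself then fails, even for independent Gaussian predictors, and that the cause is a strong signal. For their chain we find the exact exponent of the mixing time. Beyond an explicit threshold it grows linearly with the signal-to-noise ratio. The original chain of Rigollet and Tsybakov (2012), which does not restrict the model size, is driven to models that interpolate all $n$ observations. It then needs $(p/n)^{(1+o(1))s}$ steps to locate an $s$-sparse signal, the same as blind guessing, and until then its output reproduces the noise.

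## 1. Introduction

An exponentially weighted aggregate averages the least squares fits of a response $Y\in\mathbb R^n$ on all subsets of $p$ predictors. Rigollet and Tsybakov (2012) (= RT) showed that suitable weights give a risk of order $s\log(ep/s)$ for every $s$-sparse signal and every design. The average has $2^p$ terms, so they approximated it by a Metropolis-Hastings (M-H) chain that proposes to add or delete one randomly chosen predictor at a time.

Guarantees for such chains usually modify the algorithm. For a related Bayesian problem, Yang, Wainwright and Jordan (2016) capped the model size and added swap moves. For the aggregate, Pollard and Yang (2019) (= PY) imposed a soft boundary on the model size and allowed jumps to a preliminary estimate $\widehat T$, which is also their starting state. They obtained a mixing time of order $ps^2\log p$. Preliminary estimates also drive the bounds of Atchadé (2021), the bounds of Chang and Zhou (2024) for unrestricted model spaces, and the spike-and-slab samplers of Kumar, Sarkar, Tian and Zhu (2025, 2026).

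PY noted that their approach cannot handle $\widehat T=\emptyset$. We ask whether this is a defect of the proof or of the algorithm. The empty model is the obvious starting point, and one might expect it to be harmless when the design is ideal and the signal is strong.

In fact a strong signal causes the trouble. As long as the signal is unexplained it acts as extra noise, so that irrelevant predictors look useful. They fill the model before any true predictor has been proposed. For an independent Gaussian design with unit noise variance, we prove the following.

1. For the PY chain with $\widehat T=\emptyset$, the mixing time is $p^{\gamma(1+o(1))}$, where $\gamma=1+(2\sigma^2/\beta-D)_+$ (Theorem 1). Here $\sigma^2$ is the variance of a response, and $\beta$ and $D$ are their tuning constants. For $s\to\infty$ coefficients equal to $\pm1$, the mixing time is $p^{(2/\beta+o(1))s}$.

2. Removing the boundary does not help. Under a strong signal, the RT chain reaches a model of size $n$ in about $n$ steps and then performs what amounts to a blind search (Theorem 2 and Corollary 1). When $n\asymp s\log p$, a signal-to-noise ratio of larger order than $\log^3p$ is enough.

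The lower bounds that we know for related chains are of a different kind. The example of Yang, Wainwright and Jordan (2016, Appendix A.2) bounds a spectral gap, so it concerns the worst start; there the empty model is the true one. Gamarnik and Zadik (2017) and Chen, Sheehan and Zadik (2024) found barriers for searches over models of fixed size, at sample sizes below the order $s\log(p/s)$ needed by the lasso. Our problems are easy for the lasso, our start is the default one, and our exponents are exact. For a spike-and-slab Gibbs sampler, Atchadé (2021) suggested without proof that the empty start might lead to exponential mixing times.

We use the familiar bottleneck argument for hitting times, as in Jerrum (1992) and Bandeira, Maillard, Nickl and Wang (2023). That argument alone says nothing about a prescribed start, a difficulty overcome for planted cliques by Chen, Mossel and Zadik (2023). We get past it by showing that the RT chain accepts nearly all of its early proposals. The search that follows is a regression analogue of the decoding algorithm of Prange (1962).

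## 2. Mixing times and hitting times

Let $\{S_t\}$ be an irreducible, reversible chain on a finite set, with transition matrix $P$ and stationary distribution $\pi$. Write $\tau(S_0)$ for the first $t$ at which $\|P^t(S_0,\cdot)-\pi\|_{\rm TV}\le1/4$. This distance is nonincreasing in $t$. We need three standard facts (Aldous and Fill, 2002, Chapters 2 and 3).

**(M1)** If $S_0\sim\pi(\cdot\mid\mathbb A)$, then $\mathbb P\{S_t=S\}\le\pi(S)/\pi(\mathbb A)$ for all $t$ and $S$.

**(M2)** For the same start, the successive positions in $\mathbb A$ form a stationary reversible chain, the *trace* on $\mathbb A$. The expected time spent in a set $\mathbb B$, from one visit to $\mathbb A$ until just before the next, is $\pi(\mathbb B)/\pi(\mathbb A)$.

**(M3)** A stationary reversible chain with spectral gap $g$ hits a set of stationary mass $q$ in expected time at most $1/(gq)$.

In our problem $P$, $\pi$ and $\tau$ depend on the data. Unless we condition explicitly, probabilities refer to the data and the chain together. By Markov's inequality, if the probability of an event tends to zero, then its conditional probability given the data tends to zero in probability.

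Limits are taken as $n,p\to\infty$, with the signal allowed to vary. "With high probability" (w.h.p.) means with probability tending to one. The letter $C$ denotes constants that depend at most on $\beta$ and $D$.

## 3. The two Metropolis-Hastings chains

Let $Y=X\theta+\epsilon$, where the entries of the $n\times p$ matrix $X$ and of $\epsilon$ are independent $N(0,1)$. The vector $\theta$ has support $T$, of size $s\ge1$. Predictors in $T$ are *true* and the others are *null*. Write $\Phi_S$ for the orthogonal projection onto the span of the columns $X_S$, and $S+j$ for $S\cup\{j\}$. Define

$$
\mathrm{rss}(S)=\|(I-\Phi_S)Y\|^2,\qquad g(j\mid S)=\mathrm{rss}(S)-\mathrm{rss}(S+j),\qquad \sigma_S^2=1+\|\theta_{T\setminus S}\|^2 .
$$

We call $g(j\mid S)$ the *gain* from $j$, and put $\sigma^2=\sigma_\emptyset^2=1+\|\theta\|^2$. For a fixed $\beta>0$ and a positive weight function $\mu$, the aggregate is $\sum_S\pi(S)\Phi_SY$, where

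$$
\pi(S)\propto\mu(S)\exp\Big(-\frac{\mathrm{rss}(S)+2\,\mathrm{trace}(\Phi_S)}{\beta}\Big).
$$

Its Monte Carlo approximation, with burn-in $N_0$ and run length $N$, is

$$
\widehat f=\frac1{N-N_0}\sum_{N_0<t\le N}\Phi_{S_t}Y .
$$

A *flip* chooses $j$ uniformly from $[p]$ and proposes to change its membership. Both of our chains use the M-H acceptance rule.

**The free chain** proposes only flips. RT used it with

$$
\beta=4,\qquad \mu(S)=e^{-|S|}\Big/\binom p{|S|}.\tag{1}
$$

**The soft-boundary chain** is the PY chain with sparsity parameter $s$ and $\widehat T=\emptyset$. For a fixed $D$ it has

$$
\mu(S)=p^{-D|S|}\exp\big(-(4n/\beta)\mathbf 1\{|S|>4s\}\big).
$$

Its proposals are as follows.

- If $1\le|S|\le3s$, propose a flip.
- If $|S|>3s$, propose a flip or a *jump* to $\emptyset$, each with probability $1/2$.
- If $S=\emptyset$, propose a flip or a jump, each with probability $1/2$. The jump goes to a uniformly chosen set whose size is uniform on $\{3s+1,\dots,p\}$.

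For states at Hamming distance one, both chains satisfy

$$
\frac1{2p}\min\Big\{1,\frac{\pi(S')}{\pi(S)}\Big\}\le P(S,S')\le\frac1p\min\Big\{1,\frac{\pi(S')}{\pi(S)}\Big\}.\tag{2}
$$

Rotation invariance gives two facts that we use repeatedly.

**(G1)** For fixed $S$ with $|S|<n$, the variable $\mathrm{rss}(S)$ is distributed as $\sigma_S^2\chi^2_{n-|S|}$. For $|S|\ge n$ it is zero.

**(G2)** Let $k=n-|W|\ge1$. Suppose that independent standard normal columns, independent of $(X_W,Y)$, are added to $W$ one at a time. The successive gains are distributed as $\mathrm{rss}(W)u_1^2,\dots,\mathrm{rss}(W)u_k^2$, with $u$ uniform on the unit sphere of $\mathbb R^k$. Here $\mathbb P\{ku_1^2<y^2\}\le y$ for $y>0$. The sum $u_1^2+\dots+u_f^2$ has mean $f/k$ and variance at most $1/(2k)$.

## 4. The mixing time with a soft boundary

**Theorem 1.** *Consider the soft-boundary chain with $D\ge2+2/\beta$. Assume*

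*(i) $s=p^{o(1)}$ and $n\le p^{1/3}$;*

*(ii) $\max_j\theta_j^2\le3$, and $\theta_{\min}=\min_{j\in T}|\theta_j|$ satisfies $n\theta_{\min}^2/(\sigma^2s\log p)\to\infty$.*

*Then*

$$
\frac{\log\tau(\emptyset)}{\log p}=\gamma+o_P(\sigma^2),\qquad\text{where }\gamma=1+\Big(\frac{2\sigma^2}\beta-D\Big)_+ .
$$

In this range the PY bound for a good initializer is $p^{1+o(1)}$. The empty start attains the same exponent when $\sigma^2\le\beta D/2$. Above that threshold it is polynomially slower, and it is superpolynomial when $\sigma^2\to\infty$. For coefficients $\pm1$, assumption (ii) reduces to $n/(s^2\log p)\to\infty$.

For $J\subseteq T$ and null $j$, put $V_J=Y-X_J\theta_J$ and $Z_j(J)=\langle X_j,V_J\rangle/\|V_J\|$. For fixed $J$, the $Z_j(J)$ are independent $N(0,1)$. The next two lemmas hold under the assumptions of Theorem 1. Their proofs are in Section 6.

**Lemma 1.** *W.h.p., uniformly over $|S|\le5s$ and $j\notin S$, with $J=S\cap T$:*

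*(a) if $j$ is true, then $g(j\mid S)=(1+o(1))n\theta_j^2$;*

*(b) if $j$ is null, then $\sqrt{g(j\mid S)}=\sigma_J\big((1+o(1))|Z_j(J)|+o(\sqrt{\log p})\big)=o(\sqrt n)$.*

*Moreover $\pi(T)\to1$ in probability.*

**Lemma 2.** *Fix $A>0$ and start at $\emptyset$. W.h.p., during its first $p^{A\sigma^2}$ steps the chain makes no jump, deletes no true predictor, and never exceeds size $4s$.*

**Proof of Theorem 1.** By Lemma 2, for events in this time range we may replace the three exceptional types of move by holding. Call a state *open* if $|S|<4s$ and *full* if $|S|=4s$. For open $S$,

$$
\pi(S+j)/\pi(S)=p^{-D}\exp\big((g(j\mid S)-2)/\beta\big).\tag{3}
$$

By Lemma 1(a), a missing true predictor that is proposed at an open state is always accepted. Fix a small $c>0$.

**The lower bound.** Let $t\le p^{\gamma-c\sigma^2}$. We show that w.h.p. no true predictor enters by time $t$. Since $\pi(T)\to1$, this gives $\tau(\emptyset)>t$ w.h.p.

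If $\gamma-c\sigma^2\le1-c/2$, then $ts/p\to0$, and w.h.p. no true predictor is even proposed. Otherwise $\gamma-1=2\sigma^2/\beta-D>c\sigma^2/2$. In that case put $x=1-c\beta/8$ and

$$
H=\{j\notin T:\ Z_j(\emptyset)^2\ge2x\log p\}.
$$

W.h.p. $|H|\ge p^{1-x-o(1)}$. If $S$ is open and disjoint from $T$, and $j\in H\setminus S$, then (3) and Lemma 1(b) give

$$
\pi(S+j)/\pi(S)\ge p^{\gamma-1-c\sigma^2/3}\ge1 .
$$

By (2), the probability that a member of $H$ is deleted by time $t$, and before any true predictor has entered, is at most $4st\,p^{-\gamma+c\sigma^2/3}$. This tends to zero.

In the absence of such a deletion, the first true predictor must be among the first $4s$ additions from $H\cup T$. At each open state disjoint from $T$, the odds of an addition from $T$ against an addition from $H$ are at most $2s/(|H|-4s)$. This event therefore has probability $O(s^2/|H|)$, which also tends to zero.

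**The upper bound.** At an open state all missing true predictors have the same entry probability, which is at least $1/(2p)$. We may therefore draw their order of entry in advance, uniformly and independently of the data. Let $J_i$ consist of the first $i$ of them, and put $Z_{ij}=Z_j(J_i)$.

W.h.p. every $Z_{ij}^2$ is at most $4\log p$. For standard normal $Z$ we have $\mathbb E\,e^{Z^2/2}\mathbf 1\{Z^2\le4\log p\}\le C\sqrt{\log p}$. Thus, w.h.p.,

$$
\sum_{i\le s}\sum_{j\notin T}e^{Z_{ij}^2/2}\le p^{1+o(1)}.\tag{4}
$$

Condition on the data and the order of entry. For open $S$ with $S\cap T=J_i$ and null $j$, the ratio (3) is at most

$$
x_{ij}=p^{-D+o(\sigma^2)}\exp(\sigma^2Z_{ij}^2/\beta).
$$

If all $y_j\ge1$ and $a>0$, then $\sum_jy_j^a\le(\sum_jy_j)^{\max(1,a)}$. Taking $a=2\sigma^2/\beta$ in (4) gives

$$
1+\sum_jx_{ij}\le p^{\gamma-1+o(\sigma^2)} .
$$

Consider the period during which $S_t\cap T=J_i$, where $i<s$. Its expected length has three parts.

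- The expected number of steps from open states is at most $2p$.
- A full state $S+j$, with $j$ null, has mean holding time at most $1/P(S+j,S)$. By reversibility, each step from an open state $S$ therefore causes an expected delay at full states of at most $\sum_jP(S,S+j)/P(S+j,S)\le\sum_jx_{ij}$.
- The period may begin at a full state. By (2), its mean holding time is at most $2p(1+\sum_jx_{ij})$.

The total is at most $4p(1+\sum_jx_{ij})$. Summing over $i$, we see that w.h.p. the chain contains $T$ within $p^{\gamma+c\sigma^2/2}$ steps.

For $S\supseteq T$ we have $\sigma_S=1$. Lemma 1(b) and (4) then bound each ratio (3) by $p^{-D+2/\beta+o(1)}\le p^{-2+o(1)}$. In the next $p\log p$ steps there is w.h.p. no addition. Each null predictor in the model is deleted with probability at least $1/(2p)$ per step, so w.h.p. all of them are deleted and the chain hits $T$.

By (M1) with $\mathbb A=\{T\}$, a chain started at $T$ is away from $T$ at any given time with probability at most $(1-\pi(T))/\pi(T)$. Hence $\tau(\emptyset)\le p^{\gamma+c\sigma^2}$ w.h.p. ∎

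## 5. The search time with no boundary

In Theorem 1 the true predictors are kept out because the model is full. The free chain has no such obstacle, but it meets a different one.

Let $\mu(S)=\mu_{|S|}$ depend only on the size, and define $w_m=\binom pm\mu_me^{-2\min(m,n)/\beta}$. Write $\mathbb S_n$ for the collection of sets of size $n$. Each of these sets interpolates $Y$, so $\pi$ is uniform on $\mathbb S_n$, and

$$
\frac{\pi(S)}{\pi(\mathbb S_n)}=\frac{w_m}{w_n}\binom pm^{-1}e^{-\mathrm{rss}(S)/\beta}\qquad\text{if }|S|=m.\tag{5}
$$

For $\rho>0$, define the collection of models that miss a substantial part of the signal:

$$
\mathbb B=\{S:\|\theta_{T\setminus S}\|^2\ge\rho\}.
$$

Let $\zeta=\min\{t:S_t\notin\mathbb B\}$. Let $q$ be the fraction of $\mathbb S_n$ that lies outside $\mathbb B$. A search that ignored the data and guessed sets of size $n$ at random would need $1/q$ guesses, on average, to leave $\mathbb B$.

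**Theorem 2.** *Consider the free chain started at $\emptyset$, with $n\ge4s$. For numbers $\Lambda$ and $\rho$, which may depend on $p$, assume*

*(i) $w_m\le\Lambda w_{m+1}$ for $m\le n$, and $w_m\ge2w_{m+1}$ for $m\ge n$;*

*(ii) $1+2(1+\rho)/\beta\ge(\Lambda/0.99)^2$ and $\|\theta\|^2\ge2\rho$;*

*(iii) $\delta\log n\to0$, where $\delta=\max\big\{n/p,\ \sqrt{8\beta\log(\Lambda p)}/\sigma\big\}$.*

*Put $\Delta=1+n\delta\log(1/\delta)$. Then*

$$
-O_P(\Delta)\le\log\zeta-\log(1/q)\le\log(\Lambda p^2)+O_P(\Delta).\tag{6}
$$

*If $2n\le N_0<N$ are deterministic and $\Delta^{-1}\log(1/(qN))\to\infty$, then*

$$
\|\widehat f-Y\|^2=O_P(\Delta),\qquad\text{and hence}\qquad\|\widehat f-X\theta\|^2=(1+o_P(1))n.\tag{7}
$$

The weights $\mu_m=p^{-Dm}$ with $D\ge1$ are covered, with $\Lambda=p^D$, although (ii) then requires a very strong signal. For the RT weights both $\Lambda$ and $\rho$ are constants.

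**Corollary 1.** *Consider the free chain with weights (1), started at $\emptyset$. Suppose that the nonzero $\theta_j$ have equal magnitude and that*

$$
s\to\infty,\qquad s\log p\le n=o(\sqrt{ps}),\qquad\frac{\|\theta\|^2}{(n/s)^2\log p}\to\infty .
$$

*Then, with $\rho=38$,*

$$
\zeta=(p/n)^{(1+o_P(1))s}\qquad\text{and}\qquad\tau(\emptyset)\ge(p/n)^{(1-o_P(1))s}.
$$

*Also $\|\widehat f-X\theta\|^2=(1+o_P(1))n$ whenever $2n\le N_0<N\le(p/n)^{(1-c)s}$ for a fixed $c>0$.*

For comparison, the exact aggregate has risk at most $9s\log(ep/s)+2$ (RT, inequality (5.6)). A simple example that satisfies the conditions has coefficients $\pm1$, with $n=\lceil s^{5/4}\rceil$ and $p=s^2$.

The proof combines two lemmas, both proved in Section 6 under the assumptions of Theorem 2. Write $\mathbb P_{\rm u}$ and $\mathbb E_{\rm u}$ for the chain started uniformly on $\mathbb S_n$, independently of the data.

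**Lemma 3.** *We have $\mathbb E[\pi(\mathbb B)/\pi(\mathbb S_n)]\le C$, and*

*(a) $\mathbb P_{\rm u}\{\zeta\le t\}\le Cqt$ for $t\ge1$;*

*(b) $\mathbb P_{\rm u}\{\zeta>t\}\le C\sqrt{\Lambda p^2/(qt)}$ for $t\ge1$;*

*(c) $\mathbb E_{\rm u}\big[e^{\mathrm{rss}(S_t)/(100\beta)}\mathbf 1\{S_t\in\mathbb B\}\big]\le C$ for $t\ge0$.*

**Lemma 4.** *Start at $\emptyset$, and let $\eta$ be the time of the first visit to $\mathbb S_n$. For each fixed $L\ge1$,*

$$
\mathbb P\{\eta>n+Ln\delta\}\le16/L+o(1).
$$

*Also $\zeta>2n$ w.h.p.*

**Proof of Theorem 2.** Fix $L\ge1$, and put

$$
r=\lfloor Ln\delta\rfloor,\qquad G=\{\eta\le n+r\},\qquad M=\binom{n+r}n .
$$

Eventually $r\le n$ and $\log M\le CL\Delta$.

On $G$, the set $S_\eta$ is contained in the set of indices proposed in the first $n+r$ steps. That set is independent of the data, and its distribution is invariant under permutations of $[p]$. It has at most $M$ subsets of size $n$. Therefore

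$$
\mathbb P\{G,\ S_\eta=S\mid X,Y\}\le M\Big/\binom pn\qquad\text{for every }S\in\mathbb S_n.\tag{8}
$$

By the strong Markov property, on $G$ the joint law of the data and the path after $\eta$ is at most $M\mathbb P_{\rm u}$. Lemmas 3 and 4 give, for $t\ge1$,

$$
\begin{aligned}
\mathbb P\{\zeta\le t\}&\le16/L+o(1)+CMqt,\\
\mathbb P\{\zeta>2n+t\}&\le16/L+o(1)+CM\sqrt{\Lambda p^2/(qt)} .
\end{aligned}
$$

In the first line take $t=1/(LMq)$. If this number is below one, the event is empty. In the second line take $t=L^2M^2\Lambda p^2/q$, which exceeds $2n$. Both probabilities are then at most $C/L+o(1)$, which proves (6).

For $t\ge2n$, apply (8) and Lemma 3(c) to each of the $r+1\le M$ possible values of $\eta$. This gives

$$
\mathbb E\big[e^{\mathrm{rss}(S_t)/(100\beta)}\mathbf 1\{G,\ S_t\in\mathbb B\}\big]\le CM^2 .
$$

The function $v\mapsto\exp(\|Y-v\|^2/(100\beta))$ is convex, so

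$$
\mathbb E\big[e^{\|Y-\widehat f\|^2/(100\beta)}\mathbf 1\{G,\ \zeta>N\}\big]\le CM^2 .
$$

By (6), $\zeta>N$ w.h.p. Markov's inequality now gives the first half of (7). The second half follows because $\Delta=o(n)$ and $\|\epsilon\|^2=(1+o_P(1))n$. ∎

**Proof of Corollary 1.** For the weights (1), the ratio $w_m/w_{m+1}$ equals $e^{3/2}$ when $m<n$ and equals $e$ when $m\ge n$. Take $\Lambda=e^{3/2}$. Assumption (ii) holds with $\rho=38$ because $20.5\ge e^3/0.99^2$.

The conditions give $n\delta=o(s)$. Since $n/s\ge\log p$, assumption (iii) follows. Since $\delta\ge n/p$, we also have $\Delta=o(s\log(p/n))$. Eventually $p/n\ge\sqrt{p/s}$, and together with $s\to\infty$ this gives $\log p=o(s\log(p/n))$.

Every superset of $T$ lies outside $\mathbb B$, and a set outside $\mathbb B$ misses only $o(s)$ true predictors. Hence

$$
\big((n-s)/p\big)^s\le q\le2^s(n/p)^{s-o(s)} .
$$

The assertions about $\zeta$ and $\widehat f$ follow from Theorem 2. Finally, by (5),

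$$
\pi(\mathbb S_n)\le\frac{\pi(\mathbb S_n)}{\pi(T)}\le\exp\Big(-\tfrac32(n-s)+s\log p+\tfrac14\|\epsilon\|^2\Big)\to0
$$

in probability. Lemma 3 then gives $\pi(\mathbb B)\to0$ in probability. The chain cannot have mixed at a time when it is still in $\mathbb B$ w.h.p. ∎

Two limitations should be noted. The bounds for $\zeta$ match, but for the mixing time of the free chain we prove only the lower bound. We also do not claim that the signal strength in Corollary 1 is the smallest that causes failure.

## 6. Proofs of technical lemmas

**Proof of Lemma 1.** Since $\sigma^2\ge s\theta_{\min}^2$ and $\theta_{\min}^2\le3$, assumption (ii) implies that both $s^2\log p$ and $\sigma^2s\log p$ are $o(n)$. We have

$$
g(j\mid S)=\frac{\big(\langle X_j,V_J\rangle-\langle\Phi_SX_j,\Phi_SV_J\rangle\big)^2}{\|X_j\|^2-\|\Phi_SX_j\|^2}.
$$

For fixed $S$ and $j$, each of $X_j$ and $V_J/\sigma_J$ is a standard normal vector independent of $X_S$. Chi-squared tail bounds and a union bound show that, w.h.p. and uniformly, both vectors have squared length $(1+o(1))n$. Their projections by $\Phi_S$ have squared length at most $Cs\log p$. The denominator is thus $(1+o(1))n$, and

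$$
|\langle\Phi_SX_j,\Phi_SV_J\rangle|\le C\sigma_Js\log p=o\big(\sigma_J\sqrt{n\log p}\big).
$$

A union bound over $j$ and $J$ gives $|Z_j(J)|\le C\sqrt{s+\log p}$. This proves (b).

For true $j$, write $\langle X_j,V_J\rangle=\theta_j\|X_j\|^2+\langle X_j,V_{J+j}\rangle$. The two vectors in the last term are independent. Uniformly, that term is at most $C\sigma\sqrt{n(s+\log p)}=o(n\theta_{\min})$ in absolute value. This proves (a).

If $|S|\le4s$, pass from $S$ to $S\cup T$ and then to $T$ by single changes, omitting the boundary factor from the intermediate weights. W.h.p. $\max_jZ_j(T)^2\le(2+o(1))\log p$. By (a), (b) and $D\ge2+2/\beta$, each change multiplies the weight by at least $p^{2-o(1)}$. The sum of $\pi(S)/\pi(T)$ over these sets $S\ne T$ is therefore at most $(1+p^{-2+o(1)})^p-1$, which tends to zero.

If $|S|>4s$, then

$$
\pi(S)/\pi(T)\le p^{-D|S|}\exp\big(Ds\log p+(\|\epsilon\|^2+2s-4n)/\beta\big).
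$$

The sum of these terms also tends to zero in probability. ∎

**Proof of Lemma 2.** Work on the event of Lemma 1, and let $|S|\le4s$. Reversibility gives $P(S,S')\le\pi(S')/\pi(S)$. A deletion of a true predictor thus has probability at most

$$
\exp\big(Cs\log p-n\theta_{\min}^2/(2\beta)\big).
$$

The same bound holds for a jump to $\emptyset$ when $S$ meets $T$. All gains are at most $(3+o(1))n$, so a flip to size $4s+1$ has probability at most $e^{-n/(2\beta)}$. These bounds are $o(p^{-A\sigma^2})$.

It remains to exclude jumps made before a true predictor has entered. Let $\xi$ be the first time that the chain jumps, meets $T$, or exceeds size $4s$. Given the data, let $\kappa$ and $\alpha$ be the probabilities that a step from $\emptyset$ is an accepted jump and an accepted flip, respectively.

An excursion from $\emptyset$ has the same probability as its time reversal. It therefore begins or ends with a jump with probability at most $2\kappa$. From a null singleton, adding a true predictor is at least as likely as moving to $\emptyset$. The expected number of separate stays at $\emptyset$ before $\xi$ is thus at most $2$, and each has mean length $1/\alpha$. So the move at time $\xi$ is a jump with probability at most $4\kappa/\alpha$. We show that $\kappa/\alpha\to0$ in probability.

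Call $S$ *attractive* if $\|\Phi_SY\|^2>\frac12\beta|S|\log p$. By the bound $P(\emptyset,S)\le\pi(S)/\pi(\emptyset)$, the other sets contribute at most $\sum_{k\ge4}p^{k-Dk+k/2}=O(p^{-2})$ to $\kappa$. W.h.p. $\|Y\|^2\le8ns$, so attractive sets have size at most $k_*=Cns$. If $f_k$ is the fraction of sets of size $k$ that are attractive, then

$$
\kappa\le\frac1p\sum_{1\le k\le k_*}f_k+O(p^{-2})\le p^{-2/3+o(1)} .
$$

Suppose that $\sigma^2\ge2\beta D$. By Lemma 1(b), every null $j$ with $Z_j(\emptyset)^2\ge\log p$ is accepted at $\emptyset$. Hence $\alpha\ge p^{-1/2-o(1)}$ w.h.p., which suffices.

Suppose that $\sigma^2<2\beta D$. A uniformly chosen set of size $k$ meets $T$ with probability at most $ks/p$. If it does not, then $\|\Phi_SY\|^2$ is distributed as $\sigma^2\chi^2_{\min(k,n)}$. Therefore

$$
\sum_{1\le k\le k_*}\mathbb Ef_k\le\frac{k_*^2s}p+\sum_{k\ge1}\mathbb P\Big\{\chi_k^2>\frac{k\log p}{4D}\Big\}\to0 .
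$$

Thus $\kappa=o_P(1/p)$. A true predictor is always accepted at $\emptyset$, so $\alpha\ge1/(2p)$. ∎

**Proof of Lemma 3.** Put $\lambda=0.99$. Define $c_m=\lambda^{(n-m)/2}$ for $m\le n$ and $c_m=2^{n-m}$ for $m>n$. For $S\in\mathbb B$, assumption (ii) gives $1+2\lambda\sigma_S^2/\beta\ge\Lambda^2/\lambda$. If $|S|=m$, then (5), (G1) and assumption (i) give

$$
\mathbb E\Big[\frac{\pi(S)}{\pi(\mathbb S_n)}e^{(1-\lambda)\mathrm{rss}(S)/\beta}\Big]=\frac{w_m}{w_n\binom pm}\Big(1+\frac{2\lambda\sigma_S^2}\beta\Big)^{-(n-m)_+/2}\le\frac{c_m}{\binom pm}.\tag{9}
$$

Since $\sum_mc_m\le C$, summing over $\mathbb B$ proves the first assertion. Together with (M1) it also proves (c).

For (a), let $q_m$ be the fraction of sets of size $m$ that lie outside $\mathbb B$. It increases with $m$, and $q_n=q$. Deleting a null predictor cannot bring a set into $\mathbb B$, so

$$
q_m\ge\Big(1-\frac s{m+1}\Big)q_{m+1}\ge\tfrac34q_{m+1}\qquad\text{for }m\ge n .
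$$

The chain starts outside $\mathbb B$ with probability $q$, and it can leave $\mathbb B$ only by an addition. By (M1) and (9), the probability that it does so at a given step is at most

$$
\sum_m\frac{c_m}{\binom pm}\sum_{|S|=m}\frac{\#\{j\notin S:S+j\notin\mathbb B\}}p\le\sum_mc_mq_{m+1}\le Cq .
$$

This proves (a).

For (b), let $S,S'\in\mathbb S_n$ differ by one exchange. By (5) and assumption (i),

$$
P(S,S\cup S')\ge\frac1{\Lambda p^2},\qquad P(S\cup S',S')=\frac1p .
$$

The trace on $\mathbb S_n$ therefore moves from $S$ to $S'$ with probability at least $1/(\Lambda p^3)$. The Laplacian of the graph of single exchanges has smallest nonzero eigenvalue $p$ (Diaconis and Shahshahani, 1987). Comparing Dirichlet forms, we find that the trace has spectral gap at least $1/(\Lambda p^2)$. By (M3), it leaves $\mathbb B$ in an expected number of steps at most $\Lambda p^2/q$.

Let $y>0$. If $\zeta>t$, then either the trace needs more than $y$ steps to leave $\mathbb B$, or the chain spends more than time $t$ in $\mathbb B$ during its first $\lfloor y\rfloor$ excursions from $\mathbb S_n$. By (M2) and the first assertion,

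$$
\mathbb P_{\rm u}\{\zeta>t\}\le\frac{\Lambda p^2}{qy}+\frac{Cy}t .
$$

Take $y=\sqrt{t\Lambda p^2/q}$. ∎

**Proof of Lemma 4.** Put $h=\beta\log(\Lambda p)$, so that $\delta^2\sigma^2\ge8h$. By (5) and assumption (i), an addition with gain at least $h$ is always accepted. We will show that $\mathrm{rss}(S_t)/(n-|S_t|)$ stays large enough for nearly all gains to exceed $h$.

Let $j_1,j_2,\dots$ be the proposed indices, and put $W_0=T\cap\{j_1,\dots,j_{2n}\}$. Then $\mathbb E\|\theta_{W_0}\|^2\le2\delta\|\theta\|^2$ and $\mathbb E|W_0|\le2\delta s$. Since $\|\theta\|^2\ge2\rho$, it follows that $\zeta>2n$ w.h.p. By (G1), it also follows that w.h.p.

$$
\mathrm{rss}(W_0)\ge0.9\,n\sigma^2.\tag{10}
$$

**Bad steps.** Let $\mathcal F_t$ be generated by $X_T$, $\epsilon$, and the first $t$ proposals together with their columns and acceptance variables. Call step $t$ *fresh* if $j_t\notin T\cup\{j_1,\dots,j_{t-1}\}$. Call a step $t\le2n$ *bad* if it is not fresh, or if $k=n-|S_{t-1}|\ge1$ and its gain is less than $\delta^2\mathrm{rss}(S_{t-1})/k$. By (G2),

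$$
\mathbb P\{\text{step }t\text{ is bad}\mid\mathcal F_{t-1}\}\le(s+2n)/p+\delta\le4\delta.\tag{11}
$$

**Stages.** Define

$$
t_0=0,\qquad k_i=n-|S_{t_i}|,\qquad t_{i+1}=t_i+\lfloor k_i/2\rfloor .
$$

Let $\ell$ be the first $i$ for which either $k_i\le\delta^{-1/2}$, or $i\ge1$ and $k_i>\frac34k_{i-1}$. Then $\ell\le C\log n$. Call $(t_i,t_i+2k_i]$ the $i$th *window*. It contains the next window whenever $k_{i+1}\le\frac34k_i$. In particular, all windows with $i<\ell$ lie in $(0,2n]$.

Define the following.

- $b_i$ is the number of bad steps in the $i$th window.
- $I_i$ is the set of members of $T\cup\{j_1,\dots,j_{t_i}\}$ that are proposed in the $i$th window.
- $W_i=S_{t_i}\cup I_i$, which agrees with the earlier $W_0$.
- $F_i$ is the set of indices proposed at fresh steps in $(t_i,t_{i+1}]$.

For $i<\ell$ we have $|I_i|\le b_i$, and

$$
S_t\subseteq W_i\cup F_i\ \text{ for }t_i\le t\le t_{i+1},\qquad W_{i+1}\subseteq W_i\cup F_i\ \text{ if }k_{i+1}\le\tfrac34k_i.\tag{12}
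$$

When $|I_i|<k_i/2$, define

$$
e_i=\Big|\frac{\mathrm{rss}(W_i\cup F_i)}{\mathrm{rss}(W_i)}-1+\frac{|F_i|}{n-|W_i|}\Big| ,
$$

and otherwise put $e_i=0$. Given $\mathcal F_{t_i}$ and all the proposed indices, the columns in $F_i$ are independent standard normal vectors. Thus (G2) gives $\mathbb E[e_i\mid\mathcal F_{t_i}]\le k_i^{-1/2}$.

Put $d_i=e_i+(b_i+1)/k_i$. The numbers $k_i$ with $i<\ell$ decrease geometrically and exceed $\delta^{-1/2}$. With (11), this gives

$$
\mathbb E\sum_{i<\ell}d_i\le C(\delta\log n+\delta^{1/4})\to0 .
$$

**The induction.** Suppose that (10) holds and that $\sum_{i<\ell}d_i\le1/100$. We claim that $a_i:=\mathrm{rss}(W_i)/k_i\ge\sigma^2/2$ for all $i\le\ell$. Assume the claim up to some $i<\ell$. Since $|F_i|\le k_i/2$ and $n-|W_i|\ge k_i-b_i$,

$$
\mathrm{rss}(W_i\cup F_i)\ge(\tfrac12-d_i)\,\mathrm{rss}(W_i)\ge k_i\sigma^2/6 .
$$

By (12), the same lower bound holds for $\mathrm{rss}(S_t)$ throughout the stage. Also $1\le n-|S_t|\le k_i+b_i\le\frac43k_i$. Every step of the stage that is not bad therefore has gain at least $\delta^2\sigma^2/8\ge h$, and is an accepted addition. Consequently

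$$
k_{i+1}\le k_i-\lfloor k_i/2\rfloor+2b_i\le(\tfrac12+2d_i)k_i\le\tfrac34k_i .
$$

The second part of (12) now gives

$$
a_{i+1}\ge a_i\,\frac{1-2d_i}{1+4d_i}\ge a_i(1-6d_i).
$$

Multiplying these inequalities, we get $a_{i+1}\ge0.94\,a_0\ge\sigma^2/2$. This proves the claim, and shows that the stages end because $k_\ell\le\delta^{-1/2}$.

**The last few steps.** We have shown that w.h.p.

$$
1\le k_\ell\le\delta^{-1/2},\qquad\mathrm{rss}(S_{t_\ell})\ge k_\ell\sigma^2/2,\qquad t_\ell+2k_\ell\le2n .
$$

This event belongs to $\mathcal F_{t_\ell}$. On it, the next $k_\ell$ steps are all fresh except with conditional probability $3\delta k_\ell$. By (G2), their successive gains are all at least $\delta^2\sigma^2/2\ge h$, except with conditional probability $\delta k_\ell$. The total failure probability is at most $4\sqrt\delta$.

Thus w.h.p. $\eta=t_\ell+k_\ell$, and every step up to $\eta$ is either an accepted addition or bad. It follows that $\eta-n$ is at most twice the number of bad steps. By (11), that number has mean at most $8n\delta$. Markov's inequality completes the proof. ∎

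## 7. Choice of initializer

For the soft-boundary chain, the PY theorem shows that a good initializer removes the slowdown. For the free chain, a routine exponential moment bound shows that the same kind of initializer repairs the estimate $\widehat f$. The failure in Corollary 1 is therefore caused by the start.

**Proposition 1.** *Consider the free chain with weights (1), started at an estimate $\widehat T$. Suppose that w.h.p. $|\widehat T|\le2s$ and $\|(I-\Phi_{\widehat T})X\theta\|^2\le cs\log p$, for a constant $c$. Then, for all deterministic $N_0<N$,*

$$
\|\widehat f-X\theta\|^2=O_P(s\log p).
$$

**Proof.** Put $v_S=(I-\Phi_S)X\theta$ and $d_S=\mathrm{trace}(\Phi_S)$. Then $\pi(S)$ is proportional to

$$
\omega(S)=\mu(S)\exp\Big(-\tfrac14\big(\|v_S\|^2+2\langle v_S,\epsilon\rangle-\|\Phi_S\epsilon\|^2+2d_S\big)\Big).
$$

Also $\|\Phi_SY-X\theta\|^2=\|v_S\|^2+\|\Phi_S\epsilon\|^2$. Given $X$, the variables $\langle v_S,\epsilon\rangle$ and $\Phi_S\epsilon$ are independent. Their moment generating functions give

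$$
\mathbb E\sum_S\omega(S)e^{\|\Phi_SY-X\theta\|^2/8}=\sum_S\mu(S)(2e^{-1/2})^{d_S}\le\sum_{m\ge0}(2e^{-3/2})^m<2 .
$$

By a union bound, w.h.p. $\langle v_S,\epsilon\rangle\le C\|v_S\|\sqrt{s\log p}$ for all $|S|\le2s$. Hence $\log(1/\omega(\widehat T))\le O_P(s\log p)$. By convexity and (M1) with $\mathbb A=\{\widehat T\}$,

$$
\mathbb E\big[e^{\|\widehat f-X\theta\|^2/8}\mid X,Y\big]\le\frac1{\omega(\widehat T)}\sum_S\omega(S)e^{\|\Phi_SY-X\theta\|^2/8}\le e^{O_P(s\log p)} .
$$

Markov's inequality gives the result. ∎
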